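# Lower Bounds on the Regular Constraints Needed for Randomized Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karger and Koller showed how to build, in $\mathcal{NC}$, a small sample space that approximately satisfies a given family of constraints checked by finite automata. They remarked that the known analyses of parallel matching seem to use exponentially many constraints, and suggested reexamining those analyses. We prove that every analysis of isolation by such constraints needs a very large family. Our $n$-vertex graphs are disjoint unions of complete bipartite graphs, and the edge weights may come from any range of size at least $n$. For a constant $c>0$, take any automata with at most $2^{cn^{1/8}}$ states in total that read the weights in a common order. Then some distribution satisfies all their constraints *exactly*, yet isolates a perfect matching with probability only $2^{-\Omega(n^{1/8})}$. In the same model, the determinant test on $K_{N,N}$ modulo a prime $p\ge N$ needs $p^{\Theta(N)}$ states. We also show that any success probability guaranteed by a polynomial-size family of such automata is nearly attained by the Impagliazzo–Nisan–Wigderson generator. The proofs use a lemma that converts small discrepancy into exact fooling, and a result on long tied cycles in the random assignment problem.

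## 1 Introduction

The analysis of a randomized algorithm seldom uses everything that is true of independent random choices. It uses the probabilities of certain events and the expectations of certain functions. Each such fact is a *constraint* on the distribution of the choices. Say that a family of constraints *certifies* success probability $\gamma$ if the algorithm succeeds with probability at least $\gamma$ under every distribution that satisfies the family. Given a small certifying family, we can hope to construct a satisfying distribution with small support and try all of its points.

The size of the family depends on the analysis. An algorithm that appears to need many constraints may turn out to need few. To rule this out, we must show that *every* small family is satisfied by some distribution under which the algorithm fails. We prove results of this kind for two basic tools of parallel matching.

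The first is the Isolating Lemma of Mulmuley, Vazirani, and Vazirani [MVV87]. If the $m$ edges of a graph with a perfect matching receive independent uniform weights from a range of size $W$, the minimum-weight perfect matching is unique with probability at least $1-m/W$. The second is Lovász's test [Lov79], which substitutes random values for the edges and evaluates a determinant. Random substitution of this kind also underlies the algorithm of Karp, Upfal, and Wigderson [KUW86].

### History

Koller and Megiddo [KM93] constructed sample spaces tailored to a given list of independence constraints. Karger and Koller [KK97] gave a parallel construction for all *regular* constraints, those checked by finite automata that read the random choices in order. Their error is relative, so it remains meaningful for very rare events. Fooling a given list of automata has since become a standard technique; see Sivakumar [Siv02] and Giliberti and Harris [GH25].

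We address two of the questions that close [KK97]. One is whether the randomized matching algorithms admit analyses with few constraints. The other is how tailored sample spaces are related to Nisan's generator [Nis90], which fools all small automata at once, but with additive error.

Matching has since been derandomized by other means. Fenner, Gurjar, and Thierauf [FGT16] and Svensson and Tarnawski [ST17] isolate a matching with quasi-polynomial weights. They work in rounds, and the conditions imposed in a round depend on the weights chosen earlier. More recently, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [CGG+26] placed bipartite matching in $\mathcal{NC}$ by a new algebraic criterion (see also [KS26]). These results do not say whether one small family of constraints, fixed in advance, certifies the original algorithms.

The lower bounds we know of measure other resources. Chor *et al.* [CGH+85] bound the size of $d$-wise independent spaces. Chari, Rohatgi, and Srinivasan [CRS95] bound the number of random bits needed to isolate in an unknown set system. Neither limits constraints that are chosen with full knowledge of the graph.

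### New results

Our main result, in Section 4, concerns explicit $n$-vertex bipartite graphs and any weight range $W\ge n$. Regular constraints with at most $2^{cn^{1/8}}$ states in total cannot certify an isolation probability above $2^{-\Omega(n^{1/8})}$. The automata may depend on the graph. As in [KK97], they must share one reading order, but that order is arbitrary. Our distribution satisfies the constraints exactly, so no improvement in the error of the construction in [KK97] can avoid the bound.

The bound on the probability cannot be replaced by zero. A single constraint can name one isolating weight vector and force it into the support, although writing that constraint requires knowing the vector.

For $n\le W\le 2^{cn^{1/8}}$ we also give one distribution that almost never isolates, yet fools all automata of this size, in all orders, with additive error $2^{-\Omega(n^{1/8})}$. So pseudorandomness against one-pass small-space computation does not by itself imply isolation.

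In Section 5 we treat the determinant test on $K_{N,N}$ modulo a prime $p\ge N$. Here the number of states needed to certify a constant success probability is $p^{\Theta(N)}$.

Exact constraints are harder to defeat than approximate ones, because a proof may combine them with arbitrarily large coefficients that nearly cancel. Section 2 deals with this difficulty. In Section 3 we use the same tool on the second question of [KK97]. If a polynomial-size family of regular constraints certifies an algorithm, then a fixed sample space of quasi-polynomial size, the variant of Nisan's generator due to Impagliazzo, Nisan, and Wigderson [INW94], does almost as well.

The main result depends on a fact about random weights on $K_{N,N}$: ties for the minimum often occur along cycles of length $\Omega(\sqrt N)$. We prove this in Section 6, which does not use the other sections.

## 2 Constraints of small width

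Our variables take values in a finite set $D$, and $\vartheta$ is the uniform distribution on their joint values. Following [KK97], a distribution $\zeta$ *fools* a real function $\mathcal F$ if $\mathbf E_\zeta\mathcal F=\mathbf E_\vartheta\mathcal F$. It fools an automaton if it fools the indicator of each final state. Transition tables may depend on the position in the input. Distance between distributions means total variation distance.

The lower bounds use only the following property of automata.

**Definition 2.1:** *A family $\mathcal C$ of functions has* width *at most $s$ if the variables can be ordered so that the following holds for every split into a prefix $x$ and a suffix $y$. There are linear spaces $U$ of functions of $x$ and $V$ of functions of $y$, each containing the constants and of dimension at most $s$, such that every member of $\mathcal C$ is a sum of products $u(x)v(y)$ with $u\in U$ and $v\in V$.*

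A *transition event* says that a given part of the input takes an automaton from one given state to another. Automata with $S$ states in total and a common reading order have width at most $S^2$: let $U$ and $V$ be spanned by the indicators of the transition events on the prefix and on the suffix. If the automata make $t$ passes in that order, products of $t$ such indicators show that the width is at most $S^{2t}$.

Fixing some variables, or averaging over some variables, does not increase the width, since these operations can be applied to $U$ and $V$ separately.

**Definition 2.2:** *Let $\theta$ be a product distribution with full support on a finite set $X\times Y$. The* discrepancy *of a distribution $\mu$ on $X\times Y$ is the maximum of*
$$\bigl|\mathbf E_\mu[f(x)g(y)]-\mathbf E_\theta[f(x)g(y)]\bigr|$$
*over all $f:X\to[-1,1]$ and $g:Y\to[-1,1]$.*

Except in Section 3, we take $\theta=\vartheta$.

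We want to correct a distribution of small discrepancy so that it satisfies the constraints exactly. Alon, Goldreich, and Mansour [AGM03] did this for $k$-wise independence, where the constraints are bounded and orthogonal. Our constraints may be nearly dependent and may involve very rare events. We therefore pass to a well-conditioned basis and set aside the points where that basis is large, much as one does in sampling for $\ell_1$ regression [DDH+09].

**Lemma 2.3:** *Let $U$ and $V$ be spaces of functions on $X$ and $Y$, each containing the constants and of dimension at most $s$. Let $0<\delta<1$, and let $\mu$ have discrepancy at most $\delta^3/s^4$. Then there is a distribution $\zeta$ within distance $4\delta$ of $\mu$ such that $\mathbf E_\zeta[uv]=\mathbf E_\theta[uv]$ for all $u\in U$ and $v\in V$.*

**Proof:** Give $U$ the norm $\mathbf E_\theta|u|$. By Auerbach's lemma, $U$ has a basis of unit vectors $u_i$ whose coordinate functionals have norm 1. By the Hahn–Banach theorem, these functionals are represented by functions $u_i^*:X\to[-1,1]$. Thus $\mathbf E_\theta[u_i^*u_j]$ is 1 if $i=j$ and 0 otherwise. Choose $v_j$ and $v_j^*$ for $V$ in the same way.

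Let $Q$ be the rectangle on which $\sum_i|u_i(x)|\le s/\delta$ and $\sum_j|v_j(y)|\le s/\delta$. Markov's inequality gives $\theta(Q)\ge1-2\delta$, so $\mu(Q)\ge1-3\delta$. Put
$$e_{ij}=\mathbf E_\mu[1_Qu_iv_j]-\mathbf E_\theta[1_Qu_iv_j],\qquad \phi=\sum_{i,j}e_{ij}u_i^*v_j^* .$$
The discrepancy bound gives $|e_{ij}|\le(s/\delta)^2\delta^3/s^4=\delta/s^2$. Hence $|\phi|\le\delta$ everywhere. Define, point by point,
$$\zeta=\theta+(1-\delta)\bigl(1_Q(\mu-\theta)-\phi\,\theta\bigr).$$

Since $\mathbf E_\theta[\phi u_iv_j]=e_{ij}$, the measures $\zeta$ and $\theta$ agree on every product $u_iv_j$. They therefore agree on constants, so $\zeta$ has total mass 1. Since $(1-\delta)(1_Q+\phi)\le1$, we have $\zeta\ge(1-\delta)1_Q\mu$. So $\zeta$ is a distribution, and it shares mass at least $(1-\delta)\mu(Q)\ge1-4\delta$ with $\mu$. ∎

## 3 Oblivious constructions

The construction of [KK97] repeatedly takes the product of two distributions and then reduces its support, using knowledge of the constraints. The generator of [INW94] has the same recursive shape, but it reduces the support with an expander and ignores the constraints.

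Let $n$ be a power of two. Start with $\Sigma_0=D$ and the identity map $G_0$. Given $G_t:\Sigma_t\to D^{2^t}$, take an explicit regular multigraph on $\Sigma_t$ with normalized second singular value at most $\lambda$ and degree $\lambda^{-O(1)}$. Let $\Sigma_{t+1}$ be its set of directed edges, and let $G_{t+1}$ send an edge $(\sigma,\sigma')$ to the concatenation $G_t(\sigma)G_t(\sigma')$. The *INW distribution* is the output of $G_{\log_2 n}$ on a uniform input.

This distribution may miss rare events altogether. Even so, a small change makes it satisfy any given small family of regular constraints.

**Theorem 3.1:** *Let $0<\epsilon<1$ and $\lambda=(\epsilon/4n)^3/S^8$. The INW distribution then has size $|D|\,(nS/\epsilon)^{O(\log n)}$. For every family of automata with at most $S$ states in total that read $X_1,\dots,X_n$ in order, it is within distance $\epsilon$ of a distribution that fools the family exactly. In particular, if the family certifies success probability $\gamma$, the INW distribution gives success probability at least $\gamma-\epsilon$.*

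**Proof:** Each level multiplies the size by the degree, which gives the size bound. Put $\delta=\epsilon/4n$ and $\delta_t=4\delta(2^t-1)$. We show by induction that every interval of $2^t$ variables has a distribution that fools all its transition events and is within $\delta_t$ of the output of $G_t$. For $t=0$ take the uniform distribution.

Consider an interval of length $2^{t+1}$. For its left half, induction gives a random pair $(\sigma,y)$ in which $\sigma$ is uniform on $\Sigma_t$, the string $y$ fools the transition events, and $\Pr[y\ne G_t(\sigma)]\le\delta_t$. Take a similar pair $(\sigma',y')$ for the right half. Let $X$ and $Y$ be the supports of the two pairs, and let $\theta$ make the pairs independent.

Define $\mu$ by choosing a random edge $(\sigma,\sigma')$ and then drawing $y$ given $\sigma$ and $y'$ given $\sigma'$, independently. The singular value bound, applied to $\mathbf E[f\mid\sigma]$ and $\mathbf E[g\mid\sigma']$, shows that $\mu$ has discrepancy at most $\lambda$.

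Apply Lemma 2.3 with $s=S^2$ to the spaces spanned by the transition events of the two halves. A transition event of the whole interval is a sum of products of these, so the resulting distribution of $yy'$ fools it. This distribution is within $4\delta+2\delta_t=\delta_{t+1}$ of the output of $G_{t+1}$. ∎

## 4 Constructing distributions that do not isolate

We now look for weights that appear random but produce ties. It is not enough to force a tie around one fixed cycle, since an automaton can add up the weights on that cycle. Instead, we let the high-order digits of the weights select a long cycle, and we impose an equation on the low-order digits around it. An automaton that has read half the weights does not know which equation to check.

We begin with one copy of $K_{N,N}$, whose two sides we call *rows* and *columns*. Throughout this section $N$ is even and sufficiently large, and the weights lie in $\{0,\dots,W-1\}$ with $W\ge100N^3$. Put
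$$q=\lfloor W/(100N^3)\rfloor,\qquad R=\lfloor W/q\rfloor,\qquad \ell=\lfloor\sqrt N/5\rfloor,\qquad \eta=10^{-6}N^{-5/2}.$$
Then $100N^3\le R\le200N^3$. Call a weight matrix *tied* if it has exactly two minimum-weight perfect matchings.

Let $\mathcal R$ be the event that all weights are below $qR$. Its probability is at least $1-N^2q/W\ge1/2$. Given $\mathcal R$, we write $w=qa+b$, where $a$ and $b$ are independent uniform matrices with entries in $\{0,\dots,R-1\}$ and $\{0,\dots,q-1\}$.

**Definition 4.1:** *The matrix $a$ is* clean *if it is tied and all other perfect matchings are heavier by at least $N$. Its two minimum matchings then differ in a single cycle $C(a)$. We write $k(a)$ for the number of rows on this cycle. A clean matrix is* long *if $k(a)\ge\ell$.*

The difference is a single cycle because two cycles could be exchanged separately, giving further minimum matchings. Theorem 6.3 below shows that
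$$\mathbf E\bigl[k(a)\,1_{a\text{ is long}}\bigr]\ge\frac{N^2}{25R}.\tag{1}$$
By symmetry, given that $a$ is clean with $k(a)=k$, the cycle $C(a)$ is uniform among cycles with $k$ rows.

A *halving* is a partition of the edges into two sets $A$ and $B$ of equal size. A vertex is a *switch* of a cycle if the cycle has one edge of $A$ and one edge of $B$ there. Let $Z(C)$ be the set of switches of $C$. This set is hard to guess, whatever the halving.

**Lemma 4.2:** *Fix a halving and a set $z$ of vertices. If $C$ is a uniform cycle with $k\ge\ell$ rows, then $\Pr[Z(C)=z]\le\tau$, where $\tau=2^{-0.041\sqrt N}$.*

**Proof:** List the first $2\ell$ vertices of $C$, starting from a random row in a random direction. They are distributed as independent uniform rows and columns, conditioned on being distinct. The condition has probability at least $1-\ell^2/N\ge1/2$. So we may treat the vertices as independent, at the cost of a factor 2.

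Divide the list into $\lfloor\ell/2\rfloor$ disjoint groups of four consecutive vertices $v_1,v_2,v_3,v_4$. Call $v_2$ or $v_3$ *wrong* if it is a switch outside $z$ or a non-switch in $z$. If $Z(C)=z$, no vertex is wrong.

Condition on $v_2$, and let $\rho$ be the fraction of its edges that lie in $A$. It is a switch with probability $2\rho(1-\rho)\le1/2$. Whether or not it lies in $z$, it is therefore at least as likely to be wrong as to be a switch. The same holds for $v_3$.

The edges $v_1v_2$ and $v_3v_4$ are independent and uniform, so they lie in different halves with probability $1/2$. When they do, $v_2$ or $v_3$ is a switch. Hence one of these two positions is a switch with probability at least $1/4$, and so is wrong with probability at least $1/4$. The groups are independent, which gives the bound $2(3/4)^{\lfloor\ell/2\rfloor}\le\tau$. ∎

For clean $a$, let $\chi=\chi(a)$ be the difference of the incidence vectors of the two minimum matchings. Its entries alternate between $1$ and $-1$ around $C(a)$ and vanish elsewhere.

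Define a distribution $\mu$ as follows. Draw $w$ uniformly. If $\mathcal R$ holds and $a$ is long, redraw $b$ uniformly subject to
$$\langle\chi,b\rangle\equiv0\pmod q .$$
For a halving $(A,B)$, define $\mu_A$ in the same way, except that we redraw only if also $Z(C(a))\ne\emptyset$.

**Lemma 4.3:** *Under both $\mu$ and $\mu_A$, the weights are tied with probability at least $2\eta$. Across the halving $(A,B)$, the discrepancy of $\mu_A$ is at most $\sqrt\tau$, and that of $\mu$ is at most $\sqrt\tau+W\tau$.*

**Proof:** Suppose that $b$ is redrawn, and let $k=k(a)$. The low digits add less than $qN$ to any matching, so the two matchings that are minimum for $a$ stay lighter than all others. Hence $w$ is tied exactly when $\langle\chi,b\rangle=0$.

For uniform $b$, this inner product is the difference of two independent sums of $k$ uniform digits. By Chebyshev's inequality, such a sum lies in a fixed set of at most $3q\sqrt k$ integers with probability at least $3/4$. By the Cauchy–Schwarz inequality, the two sums are equal with probability at least $1/(6q\sqrt k)$. The congruence has probability $1/q$. After redrawing, a tie therefore has probability at least $1/(6\sqrt k)\ge k/(6N^{3/2})$. By (1), and Lemma 4.2 with $z=\emptyset$, the total probability of a tie is at least
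$$\frac12\cdot\frac{1-\tau}{6N^{3/2}}\cdot\frac{N^2}{25R}\ge2\eta .$$

Now let $f$ and $g$ be functions of the weights in $A$ and in $B$, with values in $[-1,1]$. Put $\omega=e^{2\pi i/q}$. For $\xi\in\mathbb Z_q^A$ define
$$\hat f(a_A,\xi)=\mathbf E_{b_A}\bigl[f(qa_A+b_A)\,\omega^{\langle\xi,b_A\rangle}\bigr],$$
and define $\hat g$ similarly. Redrawing gives $b$ the density $\sum_{j=0}^{q-1}\omega^{j\langle\chi,b\rangle}$. If $\mathcal L$ is the set of matrices $a$ for which we redraw, the expectation of $fg$ changes by $\Pr[\mathcal R]$ times
$$\mathbf E_a\Bigl[1_{\mathcal L}(a)\sum_{j=1}^{q-1}\hat f(a_A,j\chi_A)\,\hat g(a_B,j\chi_B)\Bigr].\tag{2}$$

Let $\partial\xi$ be the set of vertices at which the incident entries of $\xi$ have nonzero sum modulo $q$. The two entries of $\chi$ at a vertex of the cycle cancel. So for $1\le j<q$,
$$\partial(j\chi_A)=\partial(j\chi_B)=Z,\qquad\text{where } Z=Z(C(a)).$$
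Group the coefficients accordingly, setting
$$F_z(a_A)=\Bigl(\sum_{\partial\xi=z}|\hat f(a_A,\xi)|^2\Bigr)^{1/2}$$
and defining $H_z(a_B)$ from $\hat g$ in the same way. Parseval's identity gives $\sum_z\mathbf EF_z^2\le1$ and $\sum_z\mathbf EH_z^2\le1$.

If $Z\ne\emptyset$, the vectors $j\chi_A$ are distinct, and so are the vectors $j\chi_B$. The inner sum in (2) then has absolute value at most $F_ZH_Z$. Since $a_A$ and $a_B$ are independent, these matrices contribute at most
$$\sum_z\mathbf E\bigl[1_{a\in\mathcal L,\,Z=z}\,F_zH_z\bigr]\le\sum_z\sqrt{\Pr[a\in\mathcal L,\,Z=z]}\,\sqrt{\mathbf EF_z^2\;\mathbf EH_z^2}\le\sqrt\tau .$$
This proves the bound for $\mu_A$. For $\mu$, the matrices in $\mathcal L$ with $Z=\emptyset$ have probability at most $\tau$ and contribute at most $q\tau\le W\tau$ more. ∎

**Theorem 4.4:** *Let $\mathcal C$ be a family of width at most $2^{\sqrt N/200}$ on the weights of $K_{N,N}$. For every $W\ge100N^3$, some distribution fools $\mathcal C$ and is tied with probability at least $\eta$.*

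**Proof:** Take the halving given by the middle of the order for $\mathcal C$. Apply Lemma 2.3 to $\mu_A$ with $\delta=\eta/4$. For large $N$ we have $\sqrt\tau\le\delta^3\,2^{-\sqrt N/50}$, as the lemma requires. ∎

The true probability of a tie tends to zero as $W$ grows, but the probability in Theorem 4.4 does not. To amplify it we take many copies. The automata may interleave the copies, so we treat one copy at a time, using conditional expectations as in the sequential construction of [KK97].

**Theorem 4.5:** *Let $G$ consist of $K$ disjoint copies of $K_{N,N}$, let $W\ge100N^3$, and let $\mathcal C$ be a family of width at most $2^{\sqrt N/200}$ on the weights of $G$. There is a distribution that fools $\mathcal C$ and under which:*

1. *the minimum-weight perfect matching is unique with probability at most $e^{-\eta K}$;*
2. *with probability at least $1-e^{-\eta K/8}$, there are at least $2^{\eta K/2}$ minimum-weight perfect matchings.*

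**Proof:** Suppose that the weights of copies $1,\dots,i-1$ have been drawn. In each function of $\mathcal C$, fix those weights and average over copies $i+1,\dots,K$. The resulting family on copy $i$ has width at most $2^{\sqrt N/200}$. Draw the weights of copy $i$ from the distribution that Theorem 4.4 gives for this family.

Let $\zeta_i$ draw the first $i$ copies in this way and the rest uniformly. Given any values of the first $i-1$ copies, each member of $\mathcal C$ has the same conditional expectation under $\zeta_i$ as under $\zeta_{i-1}$. Since $\zeta_0=\vartheta$, the distribution $\zeta_K$ fools $\mathcal C$.

Each copy is tied with probability at least $\eta$ given the earlier ones. So the number of tied copies dominates a binomial variable with parameters $K$ and $\eta$. Each tied copy doubles the number of minimum matchings. The first claim follows at once, and the second follows from the Chernoff bound. ∎

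Taking $K=N^3$ gives $n=2N^4$ vertices and $\eta K=\Omega(n^{1/8})$. This is the main result stated in the introduction. If instead the width is polynomial in $n$, we can take $N=\Theta(\log^2n)$, and the constraints then permit $2^{\Omega(n/\log^7n)}$ minimum matchings with high probability.

The distribution above depends on the constraints. If we allow additive error and bound $W$, one distribution serves for all automata and all orders.

**Theorem 4.6:** *Let $K=N^3$ and $100N^3\le W\le2^{\sqrt N/200}$. Draw the weights of the $K$ copies independently from $\mu$. The minimum-weight perfect matching is unique with probability at most $e^{-\eta K}$. Yet every automaton with at most $2^{\sqrt N/200}$ states that reads the weights once, in any fixed order, accepts with probability within $2^{-\sqrt N/100}$ of its probability under $\vartheta$.*

**Proof:** The first claim follows from Lemma 4.3. For the second, replace the copies one at a time. With the other copies fixed, acceptance is a sum of at most $2^{\sqrt N/200}$ products of indicators across a halving of the current copy, one for each state at its midpoint. The total error is at most $K\,2^{\sqrt N/200}(\sqrt\tau+W\tau)\le2^{-\sqrt N/100}$. ∎

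## 5 The determinant test

On $K_{N,N}$, Lovász's test modulo a prime $p$ draws a uniform matrix $X\in\mathbb F_p^{N\times N}$ and succeeds if $\det X\ne0$.

There is a certificate of exponential size. For each nonzero vector $v$, up to scaling, an automaton with $p+1$ states can read $X$ row by row and check whether $Xv=0$. Each of these events has probability $p^{-N}$. By the union bound, these $O(p^N)$ states certify success probability at least $1-1/(p-1)$.

We show that this is optimal up to the constant in the exponent. The Fourier analysis of singular matrices is familiar from communication complexity (see Sun and Wang [SW12]). Here we need a bound that holds for every halving of the entries.

**Theorem 5.1:** *Let $N$ be even and sufficiently large, and let $p\ge N$ be prime. Every family of width at most $p^{N/120}$ on the entries of $X$ is fooled by a distribution under which $\det X\ne0$ with probability at most $4p^{-N/120}$.*

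**Proof:** Let $\nu$ choose $v$ uniformly among vectors with no zero entry, and then choose $X$ uniformly subject to $Xv=0$. Under $\nu$ the matrix is always singular. Its density is $\mathbf E_v\sum_u\omega^{u^TXv}$, where now $\omega=e^{2\pi i/p}$. So for a halving $(A,B)$ and functions $f,g$ of the two halves with values in $[-1,1]$,
$$\mathbf E_\nu[fg]-\mathbf E_\vartheta[fg]=(p-1)^{-N}\sum_v\sum_{u\ne0}\hat f\bigl((uv^T)_A\bigr)\,\hat g\bigl((uv^T)_B\bigr),$$
where hats denote Fourier coefficients.

Fix the support $I$ of $u$. On the vertex set consisting of the rows in $I$ and all the columns, let $c_A$ and $c_B$ count the connected components formed by the edges of $A$ and of $B$. Given $(uv^T)_A$, one value in each component determines $u$ and $v$. So the map $(u,v)\mapsto(uv^T)_A$ is at most $(p-1)^{c_A}$-to-one, and similarly for $B$. By Cauchy–Schwarz and Parseval, the terms with support $I$ contribute at most $(p-1)^{(c_A+c_B)/2-N}$.

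We claim that $c_A+c_B\le15N/8+1$. The union of the two graphs is connected, so $c_A+c_B\le|I|+N+1$. This settles the case $|I|\le7N/8$. Otherwise each graph has at least $3N^2/8$ edges. A bipartite graph whose spanning forest has $t$ edges has at most $(t+1)^2/4$ edges. Each spanning forest therefore has at least $1.2N$ edges, and $c_A+c_B\le1.6N$.

Summing over $I$, the discrepancy of $\nu$ is at most $2^N(p-1)^{1/2-N/16}$, which is at most $p^{-N/17}$ for large $N$. Apply Lemma 2.3 at the middle of the order, with $\delta=p^{-N/120}$. ∎

## 6 Long ties in random assignments

It remains to prove (1). Let $N\ge100$ and $R\ge100N^3$, and let $a$ be uniform in $\{0,\dots,R-1\}^{N\times N}$. Long alternating cycles of low cost have been observed numerically in random matching problems by Houdayer and Martin [HM98]. We obtain them from two estimates. Every edge is fairly likely to lie on a tied cycle, and no single cycle length is very likely. Short cycles therefore cannot account for all the edges.

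The first estimate combines the threshold argument of [MVV87] with a theorem of Karp [Kar87]: when the weights of $K_{N,N}$ are independent and uniform on $[0,1]$, the expected weight of the minimum perfect matching is at most 2.

**Lemma 6.1:** *For each edge $e$, $\Pr[a\text{ is clean and }e\in C(a)]\ge0.16/R$.*

**Proof:** Consider two families: the perfect matchings that avoid $e$, and the perfect matchings that contain $e$, with $e$ removed. Let the *threshold* $\alpha$ be the minimum weight in the first family minus the minimum weight in the second. It does not depend on $a_e$.

Add an independent uniform number from $[0,1)$ to each entry of $a$ and divide by $R$. This gives independent weights $x$, uniform on $[0,1]$. Their threshold $\beta$ satisfies $|R\beta-\alpha|\le N$. Almost surely, $e$ lies in the minimum matching for $x$ exactly when $x_e<\beta$. Let $\bar\beta$ be $\beta$ truncated to $[0,1]$. Symmetry and Karp's theorem give
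$$\mathbf E\bar\beta=\Pr[x_e<\beta]=\frac1N,\qquad \frac12\mathbf E\bar\beta^2=\mathbf E[x_e1_{x_e<\beta}]\le\frac2{N^2}.$$
By the Paley–Zygmund inequality, $\Pr[\bar\beta\ge0.1/N]\ge0.81/4$. By Markov's inequality, $\Pr[\bar\beta\ge1/2]\le0.02$. Hence $0\le\alpha\le R-1$ with probability at least $0.18$.

Suppose that the two lightest members of one family differ in weight by less than $N$. Take an edge $e'$ in the lightest member but not in the other. Then $a_{e'}$ is one of $N$ values determined by the remaining weights, namely its threshold within that family or one of the $N-1$ integers below it. For each family this has probability at most $N^2\cdot N/R\le0.01$.

So with probability at least $0.16$ over the weights other than $a_e$, the threshold is in range and both families have a gap of at least $N$. In that case the value $a_e=\alpha$ makes $a$ clean, with $e\in C(a)$. ∎

A union bound over all edges shows that a tie has probability at most $N^2/R$. For ties of a given length we can save a factor of order $N$. The idea is to single out an edge of the cycle that can be identified without looking at its weight.

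**Lemma 6.2:** *For each $k\ge2$, $\Pr[a\text{ is clean and }k(a)=k]\le2N/R$.*

**Proof:** Let $a$ be clean with $k(a)=k$ and minimum matchings $M_0$ and $M_1$. Write $r(u)$ for the row matched to column $u$ in $M_0$. Form a complete digraph on the columns, in which the arc $u\to u'$ costs $a_{r(u),u'}-a_{r(u),u}$. Its directed cycles correspond to the alternating cycles of $M_0$. The cycle $\Gamma$ corresponding to $C(a)$ has $k$ columns and cost zero. Every other directed cycle has positive cost.

Call a simple path from column 1 an *entry* if it meets $\Gamma$ exactly in its last column and is a cheapest path to that column. We claim that for each $j\in\Gamma$, the cheapest simple paths from 1 to $j$ are exactly the entries continued along $\Gamma$ to $j$.

To see this, let $d(u)$ be the distance from 1 to $u$. Since $\Gamma$ has cost zero, the inequality $d(u')\le d(u)+\mathrm{cost}(u,u')$ is tight on all its arcs. So every continued entry is cheapest. Conversely, a cheapest simple path to $j$ begins with an entry. The rest of the path, closed up along $\Gamma$, is a closed walk of cost zero. This walk decomposes into cycles of cost zero, so it uses only arcs of $\Gamma$. This proves the claim.

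Let $P_j$ be the lexicographically first cheapest simple path from 1 to $j$. No entry is a prefix of another, so all the paths $P_j$ with $j\in\Gamma$ begin with the same entry. Let that entry end at $j'$. Now take $j$ to be the predecessor of $j'$ on $\Gamma$, and put $r=r(j)$. Then $M_0$ matches $r$ to $j$, and $M_1$ matches $r$ to $j'$. Moreover, $P_j$ ends by visiting all of $\Gamma$, so $j'$ is its $k$-th column from the end.

It follows that $j'$ can be computed from $r$, $j$, $k$, and the rows other than $r$. Indeed, $M_0$ without its edge $(r,j)$ is the unique minimum matching of the matrix with row $r$ and column $j$ deleted. Row $r$ affects only the arcs leaving $j$, and no simple path ending at $j$ uses those arcs.

We now bound the probability. Fix $r$ and all the rows other than $r$. For each $j$, the procedure just described yields at most one candidate $j'\ne j$; discard those $j$ for which it yields none. Let $T_u$ be the minimum weight of a matching of the other rows to the columns other than $u$, and put $Y_u=a_{ru}+T_u$. For the pair $(r,j)$ to arise as above, we need $Y_{j'}=Y_j$ together with the event
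$$\mathcal B_j:\qquad Y_j<Y_u\ \text{ for all }u\notin\{j,j'\}.$$
Neither $\mathcal B_j$ nor $Y_j$ involves $a_{rj'}$. So the two conditions hold with probability at most $\Pr[\mathcal B_j]/R$.

At most two of the events $\mathcal B_j$ can hold at once. If three held, the index with the largest $Y_j$ would have two other columns $u$ with $Y_u\le Y_j$. Hence $\sum_j\Pr[\mathcal B_j]\le2$. Summing over the $N$ choices of $r$ proves the lemma. ∎

**Theorem 6.3:** *For $N\ge100$, $R\ge100N^3$, and $\ell=\lfloor\sqrt N/5\rfloor$,*
$$\mathbf E\bigl[k(a)\,1_{a\text{ is clean},\ k(a)\ge\ell}\bigr]\ge\frac{N^2}{25R}.$$

**Proof:** The cycle $C(a)$ has $2k(a)$ edges. Summing Lemma 6.1 over all edges gives $\mathbf E[k(a)1_{a\text{ is clean}}]\ge0.08N^2/R$. By Lemma 6.2, the lengths below $\ell$ contribute at most $\sum_{k<\ell}2kN/R\le\ell^2N/R\le0.04N^2/R$. ∎

## 7 Conclusion

Karger and Koller named two ways of bringing their method to matching: reexamining the proofs, or designing new randomized algorithms. For isolation by uniform weights, and for the determinant test modulo a large prime, our results close the first way. No polynomial-size family of regular constraints with a common reading order certifies a noticeable success probability. Our graphs are easy to match, so the bounds concern these two techniques and say nothing about the complexity of matching itself.

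Three questions remain open. We do not know the best exponent in the bound $2^{\Omega(n^{1/8})}$. We do not know whether the tie probability in Theorem 4.4 can be brought close to 1 on a single complete bipartite graph. Finally, when each automaton has its own reading order, we obtain only the additive error of Theorem 4.6. Exact fooling in that setting would need a replacement for Lemma 2.3, which uses one split common to all the constraints.
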